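# On the sharp gap between the cutoff method and the optimal ROC curve over linear classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The cutoff method generates a Receiver Operating Characteristic (ROC) curve by moving the threshold of one score, and it can miss the optimal ROC curve over the model space. We determine how much it can miss at the population level, for linear classifiers and classes with densities. Let $A$ be the largest area under the curve (AUC) of a linear score, and let $U$ be the area under the optimal ROC curve over linear classifiers. We show that $U\le A-A\ln A$, and that this bound is sharp at every level $a\in[1/2,1)$: with $p$ features, there are distributions with $A\le a$ and $U$ within $2^{1-p}$ of $a-a\ln a$. In particular, every linear score can have AUC exactly $1/2$ while $U$ approaches $(1+\ln 2)/2\approx0.847$ as $p$ grows. Thus the worst-case loss of the best cutoff method, over all dimensions, is exactly $(\ln 2)/2$. Three features suffice to approach the bound when $a>(\sqrt5-1)/2$, and two never do. We also find the sharp bounds for Gaussian classes, and for problems with a continuously distributed regression function whose cost-sensitive Bayes classifiers are all linear. In both settings the worst-case loss is $1/4$.

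## 1 Introduction

A linear model can trade the false positive rate (FPR) against the true positive rate (TPR) in several ways. The *constrained method* refits the classifier for each bound on the FPR, and the *weighted method* refits it for each class weight. The *cutoff method* fits one score and changes only the intercept.

Liu and Zhu [2022] compared these methods with the *optimal ROC curve*, which is the Pareto frontier of the FPR-TPR pairs available in the model space. They showed that the constrained method with the $0/1$ loss recovers this curve, and that the other two methods do so under their own notions of correct specification. A numerical Gaussian example (their Theorem S2) shows that the cutoff method can fail otherwise. This leaves open how large the failure can be, and how much of it a better surrogate loss or class weight could remove.

We answer both questions for linear classifiers by giving the cutoff method the score with the largest AUC. Any remaining loss is then shared by all implementations of the method. An elementary argument shows that if every linear score has AUC at most $a$, then every linear classifier lies under the hyperbola $\mathrm{TPR}\,(1-\mathrm{FPR})=a$. Our main result is that a single distribution can bring the optimal ROC curve arbitrarily close to this entire hyperbola, for each $a\ge1/2$.

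The difficulty is that linear scores form a vector space. Different points of the hyperbola need different scores, each with AUC close to $a$, and no combination of these scores may have AUC above $a$. We arrange this through a distributional fixed-point equation, which makes correctly and incorrectly ranked pairs cancel in all directions at once. Two further results treat correct specification for the weighted method and the Gaussian setting.

Earlier work established that one linear score need not be best at every FPR. For Gaussian classes, Anderson and Bahadur [1962] described the admissible linear classifiers. Su and Liu [1993] found the score with the largest AUC and showed that it is uniformly best when the covariance matrices are proportional. Bach et al. [2006] and Meisner et al. [2021] proposed refitting methods and demonstrated gains over thresholding. Cortes and Mohri [2003] related the AUC of a ranking to its error rate, and Zhou and Skiena [2023] compared exact AUC maximization with other linear fits. We are not aware of an earlier sharp comparison between the best linear score and the optimal ROC curve over linear classifiers.

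Several of our ingredients are familiar. Bounding an AUC by one operating point is standard [see van den Hout, 2003]. Our fixed-point equation defines a perpetuity [Vervaat, 1979], and Flach and Wu [2005] used the reversal of part of a ranking to repair ROC curves.

Section 2 sets up the problem and gives the upper bound. Section 3 states the sharp results, Section 4 evaluates them numerically, and Section 5 discusses their limits. The proofs follow in the supplementary material.

## 2 Optimal ROC curve over linear classifiers

Let $X\in\mathbb R^p$ and $Y\in\{-1,1\}$, and write $\eta(x)=\mathbb P(Y=1\mid X=x)$. Throughout, both classes have positive probability and $X$ has a Lebesgue density in each class. Let $X^+$ and $X^-$ be independent draws from the two classes, and put $D=X^+-X^-$.

A linear classifier predicts $1$ on a half-space $\{x:\beta^\top x>\delta\}$, where $\beta\ne0$ and $\delta\in[-\infty,\infty]$. The constrained method has value
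$$
s(\alpha)=\sup\{\mathrm{TPR}(h):h\text{ linear},\ \mathrm{FPR}(h)\le\alpha\},\qquad 0\le\alpha\le1 .
$$
The optimal ROC curve of Liu and Zhu [2022] is the Pareto frontier of the graph of $s$, and we use the same name for $s$ itself. Fixing $\beta$ and varying $\delta$ gives a curve with area $\mathrm{AUC}(\beta)=\mathbb P(\beta^\top D>0)$.

**Definition 1** *(Best cutoff area and optimal area) Let*
$$
A=\sup_{\beta\ne0}\mathrm{AUC}(\beta),\qquad U=\int_0^1s(\alpha)\,d\alpha .
$$
*For $a\in[1/2,1)$, let $U_p(a)$ be the supremum of $U$ over all distributions with $p$ features and $A\le a$.*

We always have $1/2\le A\le U$. The cutoff method applied to a linear discriminant function loses at least $U-A$ in area, whatever surrogate loss and class weight are used.

**Proposition 1** *For every distribution, $s(\alpha)\le\min\{1,A/(1-\alpha)\}$ for $\alpha<1$. Consequently,*
$$
U\le A-A\ln A. \tag{1}
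$$

This bound treats each classifier separately and does not use linearity. One might expect to improve it by combining scores that work well at different FPRs. We show next that no dimension-free improvement is possible.

## 3 Worst-case performance of the cutoff method

### 3.1 Arbitrary mis-specification

**Theorem 1** *For every $a\in[1/2,1)$ and $p\ge1$,*
$$
a-a\ln a-\frac{1-a}{2^p-1}\ \le\ U_p(a)\ \le\ a-a\ln a .
$$
*The lower bound holds even if both class densities are required to be smooth and positive.*

Before smoothing, the construction is as follows. A positive example equals $0$ with probability $a$ and equals a random vector $N$ otherwise. A negative example $V$ has the law of $(N-V')/3$ with probability $(1-a)/a$, where $V'$ is an independent copy of $V$. Two parts of the law of $D$, each of mass $1-a$, are then negative multiples of one another. Every linear score therefore misranks at least a fraction $1-a$ of the pairs. This holds for any law of $N$, which we choose so that $2^p-1$ classifiers lie on the hyperbola.

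**Corollary 1** *The supremum of $U-A$ over all dimensions and distributions is $(\ln2)/2$. It is approached by distributions under which $\mathrm{AUC}(\beta)=1/2$ for every $\beta\ne0$.*

For example, with six features every linear score can be exactly at chance level while $U>0.838$. At the other end of the scale, $1-(a-a\ln a)\sim(1-a)^2/2$ as $a\to1$. The area above the optimal curve can thus be quadratically smaller than the area above the best cutoff curve.

Theorem 1 lets the dimension grow. A different construction shows that this is unnecessary for most values of $a$.

**Theorem 2** *(i) If $(\sqrt5-1)/2<a<1$, then $U_3(a)=a-a\ln a$.*

*(ii) For every $a\in[1/2,1)$, we have $U_2(a)<a-a\ln a$.*

### 3.2 Correct specification for the weighted method

Liu and Zhu [2022] observed that the cutoff method generally needs a stronger form of correct specification than the weighted method. We now measure the difference.

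**Definition 2** *(Bayes-linear distribution) A distribution is Bayes-linear if $\eta(X)$ is a continuous random variable and, for each $w\in[0,1]$, the set $\{x:\eta(x)>w\}$ agrees almost surely with the positive region of a linear classifier.*

This is their correct specification for the weighted method under the $0/1$ loss, together with the continuity assumption of their Theorem 4. By the Neyman-Pearson lemma, $s$ then equals the *Bayes curve*, that is, the optimal ROC curve over all measurable classifiers. For any distribution, let $J=\sup_\alpha\{s(\alpha)-\alpha\}$ denote the Youden index of $s$.

**Theorem 3** *(i) Every Bayes-linear distribution satisfies $A\ge1+J-U$.*

*(ii) Take the Bayes curve of any distribution with continuous $\eta(X)$, and let $\varepsilon>0$. There is a Bayes-linear distribution with two features, the same Bayes curve, and $A\le1+J-U+\varepsilon$.*

The theorem identifies the worst case separately for each Bayes curve. In the examples for (ii), the ratio of the two features carries all the information, and their common magnitude disturbs every linear score. Optimizing over curves gives the following analogue of (1).

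**Corollary 2** *Every Bayes-linear distribution satisfies*
$$
U\le1-\tfrac12\bigl(1-\sqrt{2A-1}\bigr)^2. \tag{2}
$$
*Each point of this boundary with $1/2<A<1$ is a limit of pairs $(A,U)$ from Bayes-linear distributions with two features. The supremum of $U-A$ over Bayes-linear distributions is $1/4$.*

One may also randomize between cutoffs, which replaces each ROC curve by its least concave majorant. Let $\bar A$ and $\bar U$ be the resulting versions of $A$ and $U$.

**Proposition 2** *Every distribution satisfies $\bar U\le1-2(1-\bar A)^2$. The supremum of $\bar U-\bar A$ is $1/8$, and it is approached by Bayes-linear distributions with two features.*

### 3.3 Gaussian classes

Finally, we consider the quadratic discriminant setting used in the counterexample of Liu and Zhu [2022]. Let $\Phi$ be the standard normal distribution function.

**Theorem 4** *If both classes are Gaussian with positive definite covariance matrices, then*
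$$
U\le1-\Phi\bigl(-\Phi^{-1}(A)/\sqrt2\bigr)^2. \tag{3}
$$
*Each point of this boundary with $1/2\le A<1$ is a limit of pairs $(A,U)$ from Gaussian classes with two features. The supremum of $U-A$ over Gaussian classes is $1/4$.*

## 4 Numerical comparison

The table evaluates the three bounds. Each entry is the largest optimal area that can be approached at the given best cutoff area.

| Setting | $A=0.5$ | $0.6$ | $0.7$ | $0.8$ | $0.9$ | $\sup(U-A)$ |
|---|---|---|---|---|---|---|
| Arbitrary, (1) | 0.847 | 0.906 | 0.950 | 0.979 | 0.995 | $(\ln2)/2$ |
| Bayes-linear, (2) | 0.500 | 0.847 | 0.932 | 0.975 | 0.994 | $1/4$ |
| Gaussian, (3) | 0.750 | 0.816 | 0.874 | 0.924 | 0.967 | $1/4$ |

In the last three numerical columns, the first two rows differ by less than $0.02$. At these levels, knowing that every Bayes classifier is linear barely improves the guarantee for the cutoff method.

## 5 Discussion

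The loss of the cutoff method can be large even when its score is chosen perfectly. No condition on the surrogate loss can therefore extend its consistency to all distributions under a linear model, or even to all Bayes-linear ones. The results also show that the best linear AUC can substantially understate what linear classifiers achieve with the same features.

Our statements concern population quantities and worst cases, and the examples use widely separated scales. We have not determined $U_2(a)$. We also leave open the smallest dimension, if any, for which $U_p(a)=a-a\ln a$ when $a\le(\sqrt5-1)/2$.

## References

T. W. Anderson and R. R. Bahadur. Classification into two multivariate normal distributions with different covariance matrices. *Annals of Mathematical Statistics*, 1962.

F. R. Bach, D. Heckerman, and E. Horvitz. Considering cost asymmetry in learning classifiers. *Journal of Machine Learning Research*, 2006.

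C. Cortes and M. Mohri. AUC optimization vs. error rate minimization. *NeurIPS*, 2003.

P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Mathematica*, 1935.

P. A. Flach and S. Wu. Repairing concavities in ROC curves. *IJCAI*, 2005.

R. Liu and Y. Zhu. On the consistent estimation of optimal Receiver Operating Characteristic (ROC) curve. *NeurIPS*, 2022.

A. Meisner, M. Carone, M. S. Pepe, and K. F. Kerr. Combining biomarkers by maximizing the true positive rate for a fixed false positive rate. *Biometrical Journal*, 2021. arXiv:1910.02087.

J. Q. Su and J. S. Liu. Linear combinations of multiple diagnostic markers. *Journal of the American Statistical Association*, 1993.

W. B. van den Hout. The area under an ROC curve with limited information. *Medical Decision Making*, 2003.

W. Vervaat. On a stochastic difference equation and a representation of non-negative infinitely divisible random variables. *Advances in Applied Probability*, 1979.

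B. Zhou and S. Skiena. Does it pay to optimize AUC? *AAAI*, 2023. arXiv:2306.01528.

# Supplementary Material

## A Supporting lemmas

**Lemma S1.** *Let $0<\lambda\le1$, let $N$ take values in the negative coordinate vectors $\{-e_1,\dots,-e_p\}$, and put $v_0=-(1,\dots,1)/(2p)$. There is a random vector $V$ whose law satisfies*
$$
\mathcal L(V)=\lambda\,\mathcal L\bigl((N-V')/3\bigr)+(1-\lambda)\,\mathcal L(v_0), \tag{S1}
$$
*where $V'$ is a copy of $V$ independent of $N$, and which has the following property. If $\beta\in\{0,1\}^p$ and $q=\mathbb P(\beta^\top N=0)<1$, then $\mathbb P(\beta^\top V<0)=1/(1+\lambda q)$.*

**Proof of Lemma S1.** Take independent copies $N_1,N_2,\dots$ of $N$ and an independent $M\in\{0,1,\dots,\infty\}$ with $\mathbb P(M\ge j)=\lambda^j$. Set
$$
V=\sum_{j=1}^{M}(-1)^{j-1}3^{-j}N_j+(-1/3)^Mv_0,
$$
omitting the last term if $M=\infty$. Then $\|V\|_1\le1/2$, and conditioning on whether $M\ge1$ gives (S1).

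Since $q<1$, we have $\beta\neq0$ and so $\beta^\top v_0<0$. Also, $\beta^\top(N-V')<0$ whenever $\beta^\top N=-1$, because $|\beta^\top V'|\le1/2$. Hence (S1) gives
$$
\mathbb P(\beta^\top V=0)=\lambda q\,\mathbb P(\beta^\top V=0),\qquad
\mathbb P(\beta^\top V>0)=\lambda q\,\mathbb P(\beta^\top V<0).
$$
The first probability is therefore zero, and the second identity gives the claim. ∎

For the next lemma, fix $b\in[1/2,1)$ and put $L=-\ln b$. Let $u$ and $v$ be independent, where

- $u$ has density $b$ on $[-1,0]$ and $be^u$ on $[0,L]$;
- $v$ has density $e^{-v}$ on $[0,L]$ and $b$ on $[L,L+1]$.

Then
$$
\mathbb P(u<c)=be^c,\qquad \mathbb P(v>c)=e^{-c},\qquad 0\le c\le L. \tag{S2}
$$
The event $B=\{u<0,\ v>L\}$ has probability $b^2$. Let $z$ be independent of $(u,v)$, with the conditional law of $\min\{u,(u+v)/2\}$ given $u>0$. This law is continuous and is supported on $[0,L]$.

**Lemma S2.** *Fix $x,y\in\mathbb R$. For $i=1,2,3$, let $W_i$ be the probability that $B$ fails and the $i$th entry of $(0,u-x,y-v)$ is the largest. Let $g_i$ be $1-b$ times the probability that the $i$th entry of $(0,z-x,y-z)$ is the largest. Then $W_i\ge g_i$ for each $i$.*

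**Proof of Lemma S2.** For $c\in[0,L]$, we have
$$
\begin{aligned}
(1-b)\,\mathbb P(z>c)&=\mathbb P(u>c,\ u+v>2c),\\
(1-b)\,\mathbb P(z<c)&=\mathbb P(v<c,\ u+v<2c).
\end{aligned} \tag{S3}
$$
The first identity is the definition of $z$. The second follows because the two events on the right partition $\{u>c\text{ or }v<c\}$ up to a null set, and this event has probability $1-b$ by (S2).

We have $g_2=(1-b)\mathbb P(z>c)$ with $c=\max\{0,x,(x+y)/2\}$. If $c>L$, then $g_2=0$. Otherwise, the first event in (S3) implies $u>0$, $u>x$ and $u+v>x+y$, so $g_2\le W_2$. The same argument with $c=\min\{L,y,(x+y)/2\}$ and the second identity gives $g_3\le W_3$.

It remains to treat $g_1=(1-b)\mathbb P(y<z<x)$. We may assume $y<x$, $x>0$ and $y<L$, since otherwise $g_1=0$. Put $F=\mathbb P(u<x)\ge b$ and $G=\mathbb P(v>y)\ge b$. Then $W_1=FG-b^2$, and (S3) gives
$$
g_2\ge\mathbb P(u>x,\ v>L)=b(1-F),\qquad g_3\ge\mathbb P(v<y,\ u<0)=b(1-G).
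$$
Therefore
$$
W_1+g_2+g_3\ge(F-b)(G-b)+2b(1-b)\ge1-b=g_1+g_2+g_3,
$$
which shows that $W_1\ge g_1$. ∎

**Lemma S3.** *Let a score $f$ have a continuous distribution in both classes, and let $H=\{f>\delta\}$ have FPR $\alpha$ and TPR $t$. Let $\tilde f$ rank $H$ above $H^c$ and reverse the order of $f$ within each of these sets. Then the AUCs of $f$ and $\tilde f$ sum to $1+t-\alpha$.*

**Proof of Lemma S3.** Both scores rank the pair $(X^+,X^-)$ correctly if $X^+\in H$ and $X^-\notin H$. Almost surely, exactly one does if the two points are on the same side. Neither does in the remaining case. The sum is thus
$$
2t(1-\alpha)+t\alpha+(1-t)(1-\alpha)=1+t-\alpha. \qquad∎
$$

## B Proofs

**Proof of Proposition 1.** Let $h$ predict $1$ on $\{\beta^\top x>\delta\}$. The event $\beta^\top X^+>\delta\ge\beta^\top X^-$ implies $\beta^\top D>0$. By independence,
$$
\mathrm{TPR}(h)\,\{1-\mathrm{FPR}(h)\}\le\mathrm{AUC}(\beta)\le A. \tag{S4}
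$$
This bounds $s$. Integrating gives $U\le\int_0^{1-A}A(1-\alpha)^{-1}d\alpha+A=A-A\ln A$. ∎

**Proof of Theorem 1.** The upper bound follows from Proposition 1, since $a-a\ln a$ is increasing.

*Construction.* Put $n=2^p-1$ and $\lambda=(1-a)/a$. Let $\mathbb P(N=-e_j)=2^{j-1}/n$, and take $V$ from Lemma S1. Let $Z,Z'$ be standard normal vectors. With all variables and choices independent, define for $\sigma>0$
$$
X^-=V+\sigma Z,\qquad
X^+=\begin{cases}\sigma Z'&\text{with probability }a,\\ N+\sqrt{17}\,\sigma Z'&\text{with probability }1-a.\end{cases}
$$
Both densities are smooth and positive.

*Every linear score has AUC at most $a$.* By (S1), the law of $D$ is a mixture of the laws of
$$
N-V+\sqrt{18}\,\sigma Z,\qquad -\tfrac13(N-V)+\sqrt2\,\sigma Z,\qquad -v_0+\sqrt2\,\sigma Z,
$$
with weights $1-a$, $a\lambda=1-a$ and $2a-1$. The second law is the image of the first under multiplication by $-1/3$. For any $\beta\ne0$, their probabilities of $\{\beta^\top D>0\}$ therefore sum to one. Hence
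$$
1-a\le\mathrm{AUC}(\beta)\le a\qquad\text{for all }\beta\ne0. \tag{S5}
$$

*The optimal curve.* Put $t_i=a+(1-a)i/n$ for $0\le i\le n$. For $i<n$, the binary digits of $n-i$ give a vector $\beta_i\in\{0,1\}^p$ with $\mathbb P(\beta_i^\top N=0)=i/n$. By Lemma S1,
$$
\mathbb P(\beta_i^\top V<0)=\frac1{1+\lambda i/n}=\frac a{t_i}.
$$
Fix $\alpha>1-a/t_i$, and choose $\delta\in(0,1)$ with $\mathbb P(\beta_i^\top V\ge-\delta)<\alpha$. As $\sigma\to0$, the classifier $\{\beta_i^\top x>-\delta\}$ eventually has FPR below $\alpha$, and its TPR tends to $t_i$. Thus $\liminf_{\sigma\to0}s(\alpha)\ge t_i$. Fatou's lemma and the equal spacing of the $t_i$ give
$$
\liminf_{\sigma\to0}U\ \ge\ a+\sum_{i=1}^{n-1}(t_i-t_{i-1})\frac a{t_i}
\ \ge\ a+a\int_{t_1}^1\frac{dt}t
\ \ge\ a-a\ln a-\frac{1-a}n .
$$
The last step uses $a\ln(t_1/a)\le t_1-a$. ∎

**Proof of Corollary 1.** The function $-a\ln a$ decreases on $[1/2,1]$, so (1) gives $U-A\le(\ln2)/2$. For sharpness, take $a=1/2$ in the preceding construction, use (S5), and let $p\to\infty$. ∎

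**Proof of Theorem 2(i).** Fix $b$ with $(\sqrt5-1)/2<b<a$. Then $b^2\ge1-b$ and $L=-\ln b<1/2$.

*Construction.* Take $u,v,z$ and $B$ as in Lemma S2. Independently, let $u'$ be uniform on $[-1,0]$ and $v'$ uniform on $[L,L+1]$. For large $K$, write $\xi(u,v)=(1,-K^u,-K^{-v})$ and define
$$
X^+=\begin{cases}0,&u<0,\\ \xi(u,v'),&u>0,\end{cases}
\qquad
X^-=\begin{cases}K^{-2}\xi(z,z),&v>L,\\ -\xi(u',v),&v<L.\end{cases}
$$
To obtain densities, add to each an independent standard normal vector multiplied by $K^{-4}$. All limits below are as $K\to\infty$.

*The optimal curve.* For $0<\tau<L$, let $\beta_\tau=(1,K^{-\tau},K^\tau)$. Then
$$
\beta_\tau^\top\xi(u,v)=1-K^{u-\tau}-K^{\tau-v}.
$$
This tends to $1$ if $u<\tau<v$, while $\beta_\tau^\top\xi(z,z)\le-1$ for every $z$. The noise changes the score by $O_{\mathbb P}(K^{-7/2})$.

Hence, with probability tending to one, the classifier $\{\beta_\tau^\top x>-K^{-2}/2\}$ accepts positives with $u<\tau$ and rejects negatives with $v>\tau$. By (S2), its TPR is at least $be^\tau-o(1)$ and its FPR is at most $1-e^{-\tau}+o(1)$. Thus $\liminf s(\alpha)\ge\min\{1,b/(1-\alpha)\}$ for $0<\alpha<1$, and Fatou's lemma gives
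$$
\liminf U\ge b-b\ln b. \tag{S6}
$$

*Every linear score has AUC at most $b+o(1)$.* Let $\tilde u=u$ if $u>0$ and $\tilde u=u'$ otherwise. Let $\tilde v=v$ if $v<L$ and $\tilde v=v'$ otherwise. Then $(\tilde u,\tilde v)$ has the law of $(u,v)$, and $B=\{\tilde u<0,\tilde v>L\}$ almost surely. Define
$$
D_0=\xi(\tilde u,\tilde v)\ \text{ off }B,\qquad D_0=-K^{-2}\xi(z,z)\ \text{ on }B .
$$
Before the noise is added, the coordinatewise ratios of $D$ to $D_0$

- equal $1$ if $u<0$;
- lie in $[1,2]$ if $u>0$ and $v<L$;
- lie in $[1-K^{-1/2},1]$ if $u>0$ and $v>L$.

Every coordinate of $D_0$ has absolute value at least $K^{-5/2}$. After the noise is added, all three ratios therefore lie in $[1/3,3]$ with probability $1-o(1)$.

Suppose that $\beta$ has no zero coordinate, and rescale it so that $(|\beta_1|,|\beta_2|,|\beta_3|)=(1,K^{-x},K^y)$. Up to a common factor, the absolute values of the three terms of $\beta^\top D_0$ are powers of $K$ with exponents
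$$
(0,\ \tilde u-x,\ y-\tilde v)\ \text{ off }B,\qquad(0,\ z-x,\ y-z)\ \text{ on }B .
$$
The distribution functions of $\tilde u$, $\tilde v$, $\tilde u+\tilde v$ and $z$ are uniformly continuous and do not depend on $K$. So, with probability $1-o(1)$ uniformly in $(x,y)$, the largest exponent exceeds the others by at least $\log_K20$. The corresponding term then determines the sign of $\beta^\top D$, because $1/3>2\cdot3/20$.

For each $i$, the $i$th term has one fixed sign off $B$ and the opposite sign on $B$. It is the largest term with $B$ failing with probability $W_i$. It is the largest term with $B$ holding with probability $b^2g_i/(1-b)\ge g_i$. Lemma S2 now gives
$$
\mathbb P(\beta^\top D<0)\ge\sum_{i=1}^3\min(W_i,g_i)-o(1)=1-b-o(1),
$$
uniformly in $\beta$. Since $D$ has a density, $\mathrm{AUC}(\beta)$ is continuous, so the bound extends to every $\beta\ne0$.

Thus $A\le a$ for large $K$, and (S6) gives $U_3(a)\ge b-b\ln b$. Let $b\uparrow a$ and apply Proposition 1. ∎

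**Proof of Theorem 2(ii).** Suppose that a sequence of planar distributions has $A\le a$ and $U\to a-a\ln a$. The functions $s$ are nondecreasing and bounded above by the continuous function $\min\{1,a/(1-\alpha)\}$. Convergence of the integrals forces them to converge to this function at each $\alpha\in(0,1)$.

Fix $0<\alpha_1<\dots<\alpha_9<1-a$ and put $t_i=a/(1-\alpha_i)$. Along the sequence, choose half-planes $H_i=\{\beta_i^\top x>\delta_i\}$ with FPR at most $\alpha_i$ and TPR tending to $t_i$. By (S4), their FPRs tend to $\alpha_i$. Hence the events $E_i=\{X^+\in H_i,\ X^-\notin H_i\}$ have probabilities tending to $a$.

One of the intervals $[0,\pi)$ and $[\pi,2\pi)$ contains the angles of five of the nine vectors $\beta_i$. Every sequence of five real numbers has a monotone subsequence of length three [Erdős and Szekeres, 1935]. So there are $i<j<k$ for which $\beta_j$ is a nonnegative combination of $\beta_i$ and $\beta_k$. Passing to a subsequence, we may fix these indices.

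The event $E=\{X^+\in H_j\setminus H_i,\ X^-\in H_k\setminus H_j\}$ is disjoint from both $E_i$ and $E_k$. On $E$ we have $\beta_j^\top D>0$, so $\beta_i^\top D>0$ or $\beta_k^\top D>0$. Therefore
$$
\begin{aligned}
2a\ge\mathrm{AUC}(\beta_i)+\mathrm{AUC}(\beta_k)&\ge\mathbb P(E_i)+\mathbb P(E_k)+\mathbb P(E)\\
&\ge2a+(t_j-t_i)(\alpha_k-\alpha_j)-o(1),
\end{aligned}
$$
which is a contradiction. ∎

**Proof of Theorem 3.** For (i), apply Lemma S3 to any linear classifier with rates $(\alpha,t)$. The reversed score has AUC at most $U$, because $s$ is the Bayes curve. Hence $A\ge1+t-\alpha-U$, and we take the supremum over linear classifiers.

*Reduction to one marker.* For (ii), let $f_\pm$ be the given class densities. Let $m$ be the quantile function of $(f_+-f_-)/(f_++f_-)$ under the density $(f_++f_-)/2$. Then $|m|\le1$ and $\int_0^1m=0$. Also, $m$ is strictly increasing, because $\eta(X)$ is continuous.

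Let $T\in(0,1)$ have class densities $1\pm m$, with independent draws $T^\pm$. Its likelihood ratio has the same law in each class as the original likelihood ratio. Thresholding $T$ therefore gives the prescribed Bayes curve. The index $J$ is attained at the point $t_0$ where $m$ changes sign.

*Construction.* Put $\ell(t)=-\int_{t_0}^tm$. This function is strictly increasing before $t_0$ and strictly decreasing after it, and $\ell(0)=\ell(1)$. For every continuous $g$,
$$
\int_0^1g(\ell(t))\,m(t)\,dt=-\int_0^1g(\ell(t))\,\ell'(t)\,dt=0 .
$$
So $\ell(T)$ has the same continuous distribution function $F$ in both classes.

With $R$ uniform on $[1,2]$ and independent of $(T,Y)$, set
$$
X=K^{\ell(T)}R\,(1,T).
$$
This vector has a density in each class. Its first coordinate is positive, $T=X_2/X_1$, and its law given $T$ does not depend on $Y$. Hence $\eta$ is a strictly increasing function of $x_2/x_1$. The distribution is thus Bayes-linear with the prescribed curve.

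*The AUC of a linear score.* For a unit vector $\beta$, write $r_\beta(t)=\beta_1+\beta_2t$. We have $|r_\beta(T)|\le\sqrt2$. Since $T$ has bounded densities, $\mathbb P(|r_\beta(T^\pm)|<\epsilon)\to0$ as $\epsilon\to0$, uniformly in $\beta$. Also, $\ell(T^+)\ne\ell(T^-)$ almost surely.

As $K\to\infty$, the point with the larger value of $\ell$ therefore determines the sign of $\beta^\top D$, with probability $1-o(1)$ uniformly in $\beta$. It follows that
$$
\begin{aligned}
2\,\mathrm{AUC}(\beta)-1&=2\int_0^1\operatorname{sign}(r_\beta(t))\,F(\ell(t))\,m(t)\,dt+o(1)\\
&\le2\int_0^1F(\ell(t))\,|m(t)|\,dt+o(1).
\end{aligned}
$$
The same calculation, with no error term, shows that the score $\operatorname{sign}(T-t_0)e^{\ell(T)}$ has AUC $\frac12+\int_0^1F(\ell)|m|$. This score reverses the order of $T$ on each side of $t_0$. By Lemma S3, its AUC is $1+J-U$. Hence $A\le1+J-U+o(1)$. ∎

**Proof of Corollary 2.** Since $s(\alpha)\le\min(1,\alpha+J)$, we have $U\le1-(1-J)^2/2$. Theorem 3(i) then gives $A\ge(1+J^2)/2$. These two inequalities imply (2) and $U-A\le J-J^2\le1/4$.

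For sharpness, fix $j\in(0,1)$. Let $m_j$ equal $-1$ on $(0,j/2)$, $1$ on $(1-j/2,1)$ and $0$ elsewhere. Take a marker with class densities $1\pm m$, where $m(t)=(1-\epsilon)m_j(t)+\epsilon(2t-1)$. As $\epsilon\to0$, its Bayes curve has $J\to j$ and $U\to1-(1-j)^2/2$. Theorem 3 supplies planar Bayes-linear distributions with these curves and $A\to(1+j^2)/2$. The choice $j=1/2$ gives $U-A\to1/4$. ∎

**Proof of Proposition 2.** A concave ROC curve lying on or above $(\alpha,t)$ has area at least $(1+t-\alpha)/2$, so $\bar A\ge(1+J)/2$. The bound $\min(1,\alpha+J)$ on $s$ is concave, so $\bar U\le1-(1-J)^2/2$. Hence $\bar U\le1-2(1-\bar A)^2$, which implies $\bar U-\bar A\le1/8$.

For sharpness, take $T$ as in the proof of Theorem 3 and set $X=K^\Lambda(1,T)$, where $\Lambda$ is uniform on $[0,1]$ and independent of $(T,Y)$. This distribution is again Bayes-linear with the same curve. As $K\to\infty$, $\log_K|r_\beta(T)|\to0$ in probability, uniformly over unit vectors $\beta$. Thus, uniformly in $\beta$ and $\delta\ge0$,
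$$
\mathbb P(\pm\beta^\top X>\delta\mid Y)=\mathbb P(K^\Lambda>\delta)\,\mathbb P(\pm r_\beta(T)>0\mid Y)+o(1).
$$
The ROC curve of $\beta$ therefore lies within $o(1)$ of the two segments joining its point at cutoff zero to $(0,0)$ and $(1,1)$. That point is at most $J$ above the diagonal, so $\bar A\le(1+J)/2+o(1)$. The markers in the proof of Corollary 2 with $j=1/2$ now give $\bar A\to3/4$ and $\bar U\to7/8$. ∎

**Proof of Theorem 4.** Let the classes be $N(\mu_\pm,\Sigma_\pm)$, and put
$$
\Delta=\mu_+-\mu_-,\qquad \beta_*=(\Sigma_++\Sigma_-)^{-1}\Delta,\qquad d_\pm=(\beta_*^\top\Sigma_\pm\beta_*)^{1/2},\qquad d=(d_+^2+d_-^2)^{1/2}.
$$
For any $\beta\ne0$, let $\sigma_\pm=(\beta^\top\Sigma_\pm\beta)^{1/2}$. The Cauchy-Schwarz inequality gives
$$
\beta^\top\Delta=\beta^\top\Sigma_+\beta_*+\beta^\top\Sigma_-\beta_*\le\sigma_+d_++\sigma_-d_- . \tag{S7}
$$
Since $\mathrm{AUC}(\beta)=\Phi\bigl(\beta^\top\Delta/(\sigma_+^2+\sigma_-^2)^{1/2}\bigr)$, we recover the formula $A=\Phi(d)$ of Su and Liu [1993], with maximizer $\beta_*$ when $\Delta\neq0$.

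A finite cutoff for $\beta$ has TPR $\Phi(z_+)$ and FPR $\Phi(-z_-)$, where $\sigma_+z_++\sigma_-z_-=\beta^\top\Delta$. By (S7), $z_-\ge d_-$ implies $z_+\le d_+$. Thus $s(\alpha)\le\Phi(d_+)$ for $\alpha\le\Phi(-d_-)$, and
$$
1-U\ge\Phi(-d_+)\,\Phi(-d_-).
$$
Let $\phi=\Phi'$. The function
$$
k(z)=\frac{z\,\Phi(-z)}{\phi(z)}=\int_0^\infty e^{-x-x^2/(2z^2)}dx
$$
is increasing for $z>0$. So $y\mapsto\ln\Phi(-\sqrt y)$, whose derivative is $-1/(2k(\sqrt y))$, is convex. Hence $\Phi(-d_+)\Phi(-d_-)\ge\Phi(-d/\sqrt2)^2$, which proves (3).

For sharpness, fix $c\ge0$ and take
$$
\mu_-=0,\qquad\mu_+=(c,c),\qquad\Sigma_+=\operatorname{diag}(1,\epsilon^2),\qquad\Sigma_-=\operatorname{diag}(\epsilon^2,1).
$$
As $\epsilon\to0$, we have $A\to\Phi(\sqrt2c)$. The FPR-TPR pairs of $\{x_1>\sqrt\epsilon\}$ and $\{x_2>c-\sqrt\epsilon\}$ tend to $(0,\Phi(c))$ and $(\Phi(-c),1)$. Together with (3), this gives $U\to1-\Phi(-c)^2$.

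Finally, (3) gives $U-A\le\Phi(-d)-\Phi(-d/\sqrt2)^2$. Because $\Phi(-z)\le e^{-z^2/2}/2$ for $z\ge0$, the derivative of the right side in $d$ is at most $(2^{-1/2}-1)\phi(d)<0$. Its maximum is therefore the value $1/4$ at $d=0$, which the example with $c=0$ approaches. ∎
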